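# HETEROSCEDASTIC VERSUS POOLED SAMPLING: THE SHARP EXPONENT OF COVERAGE ACCURACY UNDER OVERLAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much accuracy a confidence procedure built for identically distributed data can lose on independent, heterogeneous data. The procedure may be any measurable rule that is symmetric in the observations. The densities must lie between a positive function and an integrable one, but need not vary smoothly with the index. We prove that a coverage error of at most $D$ under i.i.d. sampling from mixtures near the pooled law implies an error $O(D^\gamma+e^{-cn})$ under the heterogeneous law, for every $\gamma<1-\rho^2$. Here $\rho$ is the maximal correlation between an observation and its index. The exponent $1-\rho^2$ cannot be improved for any such array of laws. If the i.i.d. coverage error has a sufficiently long uniform expansion in smooth functions of moments, its leading term is unchanged. For procedures that are symmetric only within bins, the sharp smoothness threshold is Hölder exponent $1/4$ of the error law in the $\chi^2$ sense. From $1/4$ on, every $\gamma<1$ is admissible. Below $1/4$, an exponentially small error can turn into an error of order one.

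## 1 Introduction

Our starting point is the regression model

$$Y_i=m(x_i)+\epsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

whose errors are independent and centred but may all have different laws. A resampling scheme has to decide whether to pool them. The wild bootstrap of Wu (1986) does not pool, Efron's bootstrap pools everything, and the moment-oriented bootstrap of Bunke (1997) pools locally. Building on Neumann (1997), Sommerfeld (1997) obtained better coverage bounds for local pooling than for the wild bootstrap when the second and third error moments are smooth enough. With $r$ derivatives, his bound for MISE-optimal bandwidths contains an additive term $n^{-r/(2r+1)}$.

A general question lies behind this comparison. *If a procedure is accurate when the pooled observations really are identically distributed, how accurate is it when they are not, and how much smoothness does this require?* We study it for all symmetric procedures at once, without Edgeworth expansions.

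Let $X_1,\dots,X_n$ be independent with laws $P_1,\dots,P_n$ on a measurable space $\mathcal X$, and put $\mathbf P=P_1\otimes\dots\otimes P_n$. We write $Q\varphi=\int\varphi\,dQ$. For a possibly randomized confidence set of nominal level $1-\alpha$, let $\varphi$ be the conditional probability of coverage given the data, minus $1-\alpha$. Then $|\varphi|\le1$, and $\mathbf P\varphi$ is the coverage error. If the procedure depends on the data only through their empirical distribution, $\varphi$ is symmetric.

For a nonempty $I\subset\{1,\dots,n\}$ and $\eta\in(0,1)$, define the pooled law and the mixtures near it by

$$F_I=\frac1{|I|}\sum_{i\in I}P_i,\qquad \mathcal M_\eta(I)=\Big\{\frac1{|I|}\sum_{i\in I}(1+a_i)P_i:\ \sum_{i\in I}a_i=0,\ |a_i|\le\eta\Big\}.$$

With $\Delta_i=dP_i/dF_I-1$, put

$$A_I=\Big(\frac1{|I|}\int\Delta_i\Delta_j\,dF_I\Big)_{i,j\in I}. \tag{1.2}$$

This matrix is positive semidefinite and its rows sum to zero. We omit $I$ when it is the full index set. The *i.i.d. error* of $\varphi$ is

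$$D_\eta(\varphi)=\sup_{G\in\mathcal M_\eta}|G^n\varphi| .$$

If the $P_i$ share a mean, a quantile or the solution of an estimating equation, so do their mixtures. Then $D_\eta(\varphi)$ is a coverage error in the usual i.i.d. sense.

Let $\rho^2=\|A\|$ be the largest eigenvalue of $A$. Then $\rho$ is the maximal correlation between a uniform random index and the corresponding observation. Equivalently,

$$1-\rho^2=\inf_u\frac{n^{-1}\sum_i\operatorname{Var}_{P_i}u}{\operatorname{Var}_Fu}. \tag{1.3}$$

Indeed, $A$ is the composition of the map $u\mapsto(P_iu-Fu)_i$ with its adjoint $a\mapsto n^{-1}\sum a_i\Delta_i$. Our overlap assumption is

**(A1)** the $P_i$ have densities $f_i$ with respect to a measure $\nu$, and $g_-\le f_i\le g_+$ for fixed functions with $g_->0$ and $\int g_+\,d\nu<\infty$.

For example, (A1) holds for normal, Laplace or Student errors whose scales are chosen arbitrarily in a compact subinterval of $(0,\infty)$. It implies

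$$1-\rho^2\ge c_0:=\int g_-\,d\nu>0. \tag{1.4}$$

To see this, write $P_i=g_-\nu+(1-c_0)R_i$ and let $R$ be the average of the $R_i$. The variance of $P_iu$ over $i$ is at most $(1-c_0)^2\operatorname{Var}_Ru\le(1-c_0)\operatorname{Var}_Fu$.

Our main result is that under (A1), for every $\gamma<1-\rho^2$ and every symmetric $\varphi$ with $|\varphi|\le1$,

$$|\mathbf P\varphi|\le C\big(D_\eta(\varphi)^\gamma+e^{-cn}\big),$$

and that this fails for $\gamma>1-\rho^2$. If half of the errors are $N(0,1)$ and half are $N(0,4)$, then $1-\rho^2\approx0.84$. This is not a perturbation bound, since the law of the shuffled sample stays a positive total variation distance away from $F^n$ when $\rho$ does not tend to zero.

Earlier robustness results concern particular statistics and low orders; see Liu (1988), Mammen (1992) and Liu & Singh (1995). The closest general result is that of Han & Niles-Weed (2024). They bound the $\chi^2$ divergence of the shuffled sample from $F^n$ through the spectrum of $A$. This transfers the statement that a probability is *small*, but not the statement that it is *close to* $1-\alpha$. We take from them the matrix (1.2) and the use of second moments under $F^n$. Classical polarization does transfer closeness, but with constants exponential in $n$ (Janson, 2018). To our knowledge, no earlier inequality gives such a transfer for arbitrary procedures with constants free of $n$.

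Section 2 states two comparison inequalities, and section 3 derives the main theorem and its converse. Section 4 determines the smoothness needed for local pooling. Section 5 treats procedures with coverage expansions and returns to model (1.1). Section 6 discusses the limits of the results. Proofs are in section 7 and technical lemmas in section 8.

## 2 Two comparison inequalities

Neither lemma of this section requires (A1).

### 2.1 Weak heterogeneity within many blocks

**Lemma 2.1** *Let $\gamma,\eta\in(0,1)$. There are $\delta,C>0$, depending only on $\gamma$ and $\eta$, with the following property. Let $I_1,\dots,I_B$ be a partition of $\{1,\dots,n\}$ with $\max_b\|A_{I_b}\|\le\delta$. Let $|\varphi|\le1$ be symmetric within each block, and put*

$$D=\sup\Big\{\Big|\Big(\bigotimes_bG_b^{I_b}\Big)\varphi\Big|:\ G_b\in\mathcal M_\eta(I_b)\Big\}. \tag{2.1}$$

*Then*

$$|\mathbf P\varphi|\le D^\gamma\exp\Big(C\sum_b\operatorname{tr}A_{I_b}^2\Big).$$

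### 2.2 Strong heterogeneity between few groups

**Lemma 2.2** *Let $\eta,q_*\in(0,1)$, $\lambda\ge0$ and $0<\gamma<1-\lambda$. Suppose that $P_1,\dots,P_n$ fall into groups of identical laws, each of size at least $q_*n$, and that $\rho^2\le\lambda$. Then every symmetric $|\varphi|\le1$ satisfies*

$$|\mathbf P\varphi|\le C\big(D_\eta(\varphi)^\gamma+e^{-cn}\big),$$

*where $C,c>0$ depend only on $\eta,q_*,\lambda,\gamma$.*

## 3 Rates of convergence under heterogeneous sampling

Under (A1) the indices can be split into boundedly many large blocks with weak heterogeneity inside each (lemma 8.3). The two inequalities then combine as follows.

**Theorem 3.1** *Assume (A1). Let $\eta\in(0,1)$, $\lambda\ge0$ and $0<\gamma<1-\lambda$. There are $C,c>0$, depending only on $\eta,\lambda,\gamma$ and the bounds in (A1), such that for all $n$, all $P_1,\dots,P_n$ with $\rho^2\le\lambda$, and all symmetric measurable $|\varphi|\le1$,*

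$$|\mathbf P\varphi|\le C\big(D_\eta(\varphi)^\gamma+e^{-cn}\big). \tag{3.1}$$

By (1.4), the choice $\lambda=1-c_0$ is always possible. Consider a convex model that satisfies (A1) and whose members share the parameter of interest. A symmetric procedure that is uniformly asymptotically exact for i.i.d. samples from this model is therefore uniformly asymptotically exact for all independent samples from it. If its i.i.d. error decays faster than every power of $n$, so does its heterogeneous error.

The exponent is sharp for each array of laws.

**Theorem 3.2** *Let a triangular array satisfy (A1) with $\rho^2\to\lambda$, and let $a>0$. There are symmetric $|\varphi_n|\le1$ such that*

$$\sup_G|G^n\varphi_n|=O(n^{-a}),\qquad \mathbf P\varphi_n=n^{-a(1-\lambda)+o(1)},$$

*where the supremum is over all probability measures on $\mathcal X$.*

To turn $\varphi_n$ into a confidence set, report the whole parameter space with probability $1-\alpha\pm\alpha(1-\alpha)\varphi_n$ and the empty set otherwise. One may use this rule with probability $1/\log n$ and any given procedure of i.i.d. error $O(n^{-a})$ the rest of the time. For one of the two signs the full loss occurs, although the modified procedure agrees with the given one with probability tending to one.

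Theorem 3.1 also has a dual form. Let $\bar{\mathbf P}$ be the law of the randomly permuted sample. It is a signed mixture of i.i.d. laws (Kerns & Székely, 2006), but an exact representation may need mass exponential in $n$ (Janson, 2018). Under (A1), an approximate representation needs only bounded mass.

**Corollary 3.1** *In the setting of theorem 3.1, let $4Ce^{-cn}\le t\le1$. There are finitely many $G_j\in\mathcal M_\eta$ and real numbers $c_j$ with*

$$\Big\|\bar{\mathbf P}-\sum_jc_jG_j^n\Big\|_1\le t,\qquad \sum_j|c_j|\le C(4C/t)^{(1-\gamma)/\gamma}.$$

## 4 The smoothness needed for local pooling

In model (1.1) let $x_i=i/n$ and $n=BN$, and divide the design into $B$ bins of $N$ consecutive points. Let $X_i=\epsilon_i$ have law $Q_{x_i}$, where

**(A2)** $\chi^2(Q_x\|Q_y)\le L|x-y|^{2r}$ for all $x,y\in[0,1]$, with $0<r\le1$.

We consider functions $\varphi$ of the errors that are symmetric within bins. They arise from any test of a hypothesised regression function that uses only the residuals and their bin labels, and hence from the confidence sets obtained by inverting such tests. Let $D$ be given by (2.1) with $\eta=1/2$. It is the error when the observations in each bin really are identically distributed.

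**Theorem 4.1** *(i) Assume (A2) with $r\ge1/4$. For every $\gamma\in(0,1)$ there are $C,B_0$, depending only on $\gamma$ and $L$, such that*

$$|\mathbf P\varphi|\le CD^\gamma$$

*for all $B\ge B_0$, all $N$, and all $|\varphi|\le1$ that are symmetric within bins.*

*(ii) Let $r<1/4$, $N\ge3$ and $B\to\infty$. There are centred laws $Q_x$, depending on $B$ and satisfying (A1) and (A2) with fixed bounds, and events $H$ symmetric within bins, such that $\mathbf P(H)\to1$ and*

$$\sup_{G_1,\dots,G_B}\Big(\bigotimes_bG_b^N\Big)(H)\le\exp(-cB^{1-4r}).$$

For $r>1/4$, theorem 1.2 of Han & Niles-Weed (2024), applied bin by bin, gives $|\mathbf P\varphi|\le D+O(B^{1/2-2r})$. That bound contains an additive term governed by $r$. Part (i) removes this term at an arbitrarily small cost in the exponent.

## 5 Bootstrap confidence intervals

The functions in theorem 3.2 oscillate. For smooth statistics, the i.i.d. coverage error of a bootstrap interval typically has an expansion of the following form instead (Hall, 1992).

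**(A3)** For some $0\le a<a'$ and $\eta\in(0,1)$,

$$\sup_{G\in\mathcal M_\eta}\big|G^n\varphi_n-n^{-a}H_n(G\psi)\big|=O(n^{-a'}).$$

Here $\psi:\mathcal X\to\mathbb R^p$ satisfies $\sup_{n,i}P_i|\psi|^k<\infty$ for all $k$. The functions $H_n:\mathbb R^p\to\mathbb R$ are smooth, and each derivative of order $\ge0$ is bounded uniformly in $n$.

**Theorem 5.1** *Assume (A1), (A3), $\rho^2\le\lambda$ and $0<\gamma<1-\lambda$, and let $|\varphi_n|\le1$ be symmetric. Then*

$$\mathbf P\varphi_n=n^{-a}H_n(F\psi)+O(n^{-a-1}+n^{-\gamma a'}). \tag{5.1}$$

Thus, if $a'>a/\gamma$, the heterogeneous coverage error has the same leading term as under i.i.d. sampling from $F$, including the constant. Only the pooled moments enter.

Many published i.i.d. results are stated for one fixed distribution. For finitely many laws in generic proportions, such results suffice.

**Corollary 5.1** *Let $Q_1,\dots,Q_d$ be fixed and mutually absolutely continuous, let $|\varphi_n|\le1$ be symmetric, and let $\psi,H_n$ be as in (A3). Suppose that for each single mixture $G_q=\sum q_jQ_j$,*

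$$G_q^n\varphi_n=n^{-a}H_n(G_q\psi)+O(n^{-a'}).$$

*Then there is an open dense set of $q$ in the simplex with the following property. If $n_j$ observations have law $Q_j$ and $n_j/n\to q_j$, then (5.1) holds for every $0<\gamma<1-\lim\rho^2$.*

The choice $H_n=0$ is allowed. Hence, for these proportions, every pointwise i.i.d. bound $O(n^{-a'})$ yields a heterogeneous bound $O(n^{-\gamma a'})$. Whenever the mixtures satisfy their i.i.d. assumptions, this applies to symmetric bootstrap-$t$ intervals (Hall, 1988), to Bartlett-corrected empirical likelihood (DiCiccio, Hall & Romano, 1991) and to iterated bootstraps of any order (Hall, 1986; Hall & Martin, 1988).

We now return to (1.1). Suppose first that the design is random with a fixed density. Let the conditional error densities be centred and lie between $g_-$ and $g_+$, depending arbitrarily on both $x$ and $i$. Then the laws of the pairs $(x_i,Y_i)$ satisfy (A1), and their mixtures have the same regression function. So theorem 3.1 applies to every procedure that is symmetric in the pairs, including those with data-driven bandwidths.

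For the fixed design $x_i=i/n$ we assume

**(A4)** $m$ has $l\ge1$ bounded derivatives. The errors have centred densities with uniformly bounded Fisher information for location, and $g_0(y)\le f_i(y)\le C_0e^{-c_1|y|}$ for some $c_1>0$ and some positive continuous $g_0$.

Let $h\to0$ and $N=\lfloor nh\rfloor\to\infty$. Number the $lN$ design points nearest to $x_0$ from left to right. For $j\le N$, let $X_j$ be the value at $x_0$ of the polynomial of degree at most $l-1$ that interpolates the observations numbered $j,j+N,\dots,j+(l-1)N$. The average of the $X_j$ is a linear smoother of order $l$.

**Corollary 5.2** *Assume (A4). There are $g_\pm$ as in (A1), determined by $l$ and the bounds in (A4), with $g_+$ exponentially decreasing, for which the following holds. Let $\mathcal C_N$ be a symmetric, translation equivariant confidence set for a mean. Suppose its i.i.d. coverage error is $O(N^{-a})$ uniformly over centred densities between $g_-$ and $g_+$. Then for $0<\gamma<\int g_-$,*

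$$P\big(m(x_0)\in\mathcal C_N(X_1,\dots,X_N)\big)=1-\alpha+O\big((nh)^{-\gamma a}+(nh)^{1/2}h^l\big).$$

*If its i.i.d. error also satisfies (A3) over this class, with $a'\ge a/\gamma$, the first term may be replaced by $(nh)^{-a}$.*

For $l=k+s$ and $h\asymp n^{-1/(2k+1)}$ the second term is $n^{-s/(2k+1)}$. Sommerfeld's bound (5.3) is $n^{-s/(2(k+s)+1)}+n^{-r/(2r+1)}$. Our smaller bias term comes from using order $l$ at a single bandwidth, a known device (Calonico, Cattaneo & Farrell, 2022). The new feature is that any uniform i.i.d. result can be imported without even continuity of the error moments in $x$. In exchange, (A4) asks more of the individual error densities than Sommerfeld does.

## 6 Discussion

1. The exponent has a heuristic explanation. In a Gaussian limit, i.i.d. sampling from nearby mixtures gives the laws $N(\mu,1)$, $\mu\in\mathbb R$, while heterogeneous sampling gives $N(0,1-\rho^2)$. Passing from the former to the latter runs the heat equation backwards. Inequality (3.1) is a finite-sample analogue of the classical logarithmic convexity estimate for that problem.

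2. Accuracy transfers, but mere conservativeness does not. Take $\lambda>0$ and $S$ as in the proof of theorem 3.2. By the Berry–Esseen and Hoeffding inequalities, the event $\{|S_1|\le t,\ |S_2|\le n^{1/4}\}$ has probability at most $2\Phi(t)-1+o(1)$ under every i.i.d. law. Under $\mathbf P$ its probability tends to $2\Phi(t/\sqrt{1-\lambda})-1$.

3. The condition $\rho<1$ cannot replace (A1). For $0<\lambda<1$, let $P_i=(1-\lambda)\delta_0+\lambda\delta_i$, so that $\rho^2=\lambda$. Consider the event that at least $\lambda n/2$ observations are nonzero and all of these are distinct. Its $\mathbf P$-probability tends to one. By the birthday bound, it is exponentially unlikely under every i.i.d. law on $\{0,\dots,n\}$.

4. In a fixed design the pairs $(x_i,Y_i)$ have $\rho=1$. Our results therefore do not cover arbitrary kernel procedures in that design, including the two analysed by Sommerfeld. They cover it through theorem 4.1 and corollary 5.2.

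5. The constants in (3.1) are too large for numerical use. We do not know whether the endpoint $\gamma=1-\rho^2$ is attained.

## 7 Proofs

We use Hadamard's three lines theorem in this form. Let $f$ be bounded and holomorphic on $0\le\operatorname{Im}\zeta\le S$, with $|f|\le M_0$ on the lower edge and $|f|\le M_1$ on the upper edge. Then $|f(\mathrm is)|\le M_0^{1-s/S}M_1^{s/S}$ for $0<s<S$.

**Proof of lemma 2.1:** *Part I (a representation by complex weights).* Fix a block $I$ of size $N$ and write $F=F_I$, $A=A_I$ and $(N)_k=N!/(N-k)!$. The geometric mean of $N,\dots,N-k+1$ is at least $(N!)^{1/N}\ge N/e$, so $N^k/(N)_k\le e^k$. By lemma 8.1 there are independent complex variables $T$ and $w_i$, $i\in I$, with the $w_i$ identically distributed, such that

$$|w_i|=3,\quad Ew_i=1,\quad Ew_i^k=0\ \ (k\ge2),\qquad |T|=3e,\quad ET^k=\frac{N^k}{(N)_k}\ \ (k\le N).$$

Put $v_i=Tw_i$, so that $|v_i|<25$. For every bounded symmetric $\varphi$ on $\mathcal X^I$,

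$$E\Big[\Big(F+\frac1N\sum_iv_i(P_i-F)\Big)^{N}\varphi\Big]=\Big(\bigotimes_{i\in I}P_i\Big)\varphi. \tag{7.1}$$

To check this, expand the tensor power. Terms with a repeated index have expectation zero. For a set $J\subset I$ of size $k$, the term $\big(\bigotimes_{i\in J}(P_i-F)\otimes F^{N-k}\big)\varphi$ has coefficient $\binom Nk k!\,N^{-k}ET^k=1$. The sum of these terms is the expansion of $\bigotimes_i(F+(P_i-F))\,\varphi$.

*Part II (a deformation to real weights).* Choose $s>0$ with $\sinh s=50/\eta$, and let $S=s/(1-\gamma)$. Define

$$v_i(\zeta)=\frac{\cos\zeta}{\cosh s}\operatorname{Re}v_i+\frac{\sin\zeta}{\sinh s}\operatorname{Im}v_i,\qquad G(\zeta)=F+\frac1N\sum_iv_i(\zeta)(P_i-F).$$

Then $v_i(\mathrm is)=v_i$. On the strip $0\le\operatorname{Im}\zeta\le S$ we have $|v_i(\zeta)|\le R:=50\cosh S/\sinh s$. For real $\zeta$, the $v_i(\zeta)$ are real with modulus at most $\eta/2$. Subtracting their average does not change $G(\zeta)$, so $G(\zeta)\in\mathcal M_\eta(I)$.

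Carry out this construction independently in each block, and put

$$f(\zeta)=E\Big[\Big(\bigotimes_bG_b(\zeta)^{I_b}\Big)\varphi\Big].$$

This is a trigonometric polynomial. We have $|f|\le D$ on the real axis, and $f(\mathrm is)=\mathbf P\varphi$ by (7.1).

*Part III (a bound on the strip).* Return to one block and fix $\zeta$ in the strip. The density of $E\,G(\zeta)^N$ with respect to $F^N$ is

$$L(x)=E\prod_{j=1}^N\Big(1+\frac1N\sum_iv_i(\zeta)\Delta_i(x_j)\Big).$$

With primes denoting an independent copy,

$$\int|L|^2dF^N=E(1+\xi/N)^N,\qquad \xi=\sum_{i,j}A_{ij}v_i(\zeta)\overline{v_j'(\zeta)}.$$

Condition on $T$ and $T'$. The $v_i(\zeta)$ are then i.i.d., and so are the $v_j'(\zeta)$. The rows and columns of $A$ sum to zero, so we may centre both families without changing $\xi$. Hence $E\xi=0$. Splitting into real and imaginary parts gives $|\xi|\le\sum_{k=1}^4|\xi_k|$, where each $\xi_k$ is a bilinear form as in lemma 8.2.

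Take $\delta=1/(12R^2)$. Using $e^x-x\le\cosh2x$ for $x\ge0$, the convexity of $\cosh$, and lemma 8.2 with $t=\pm8$, we obtain

$$|E(1+\xi/N)^N|\le E(e^{|\xi|}-|\xi|)\le\frac14\sum_{k=1}^4E\cosh(8\xi_k)\le\exp(64R^4\operatorname{tr}A^2).$$

The bound does not depend on $T,T'$. The Cauchy–Schwarz inequality now gives $|f(\zeta)|\le\exp(32R^4\sum_b\operatorname{tr}A_{I_b}^2)$ on the strip. Since $1-s/S=\gamma$, the three lines theorem proves the lemma. □

**Proof of lemma 2.2:** Let the groups have laws $G_1,\dots,G_d$ and sizes $n_j=nq_j$, so that $d\le1/q_*$. Let $J=j$ with probability $q_j$, and let $X\sim G_J$. For $z\in\mathbb C^d$ put

$$Kz=E(z_J\mid X),\qquad p(z)=\Big(\sum_jq_jz_jG_j\Big)^n\varphi .$$

The measure $\sum q_jz_jG_j$ has density $Kz$ with respect to $F$. Together with the definition of $\rho$, this gives

$$|p(z)|\le(E|Kz|)^n,\qquad E|Kz-Ez_J|^2\le\lambda E|z_J-Ez_J|^2. \tag{7.2}$$

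The coefficient of $\prod z_j^{n_j}$ in $p$ equals $\mathbf P\varphi$ times $n!\prod(q_j^{n_j}/n_j!)$. By Stirling's formula the latter factor is at least $e^{-d}n^{-(d-1)/2}$. With $\omega_j=e^{\mathrm it_j}$, Fourier inversion yields

$$|\mathbf P\varphi|\le Cn^{(d-1)/2}\int_{[-\pi,\pi]^d}|p(\omega)|\,dt. \tag{7.3}$$

Put $\mu=E\omega_J$ and $V=1-|\mu|^2$. By (7.2), $E|K\omega|^2\le1-(1-\lambda)V$, and so

$$|p(\omega)|\le e^{-n(1-\lambda)V/2}. \tag{7.4}$$

We improve this for small $V$. Let $S=1/(1-\gamma)$, so that $\lambda S<1$. Choose $\theta\in(0,\eta]$ such that $\vartheta=(1+\theta)^2/(1-\theta)^2$ satisfies $\lambda S\vartheta<1$. Then choose $\kappa>0$ with $\sinh(\kappa S)/\sinh\kappa\le(1+\theta)S$.

For $V<1$ write $\omega=\mu(1+z)$. Then $Ez_J=0$, $E|z_J|^2=V/(1-V)$ and $|z_j|^2\le V/(q_*(1-V))$. Define

$$z(\zeta)=\operatorname{Re}z+\frac{\sin\kappa\zeta}{\sinh\kappa}\operatorname{Im}z,$$

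so that $z(\mathrm i)=z$ and $Ez_J(\zeta)=0$. There is a constant $V_0\in(0,\theta]$ such that $V\le V_0$ implies $|z_j(\zeta)|\le\theta$ on the strip $0\le\operatorname{Im}\zeta\le S$. Assume $V\le V_0$.

For real $\zeta$ we have $|p(1+z(\zeta))|\le D_\eta(\varphi)$. On the upper edge, apply

$$|1+u|\le1+\operatorname{Re}u+\frac{(\operatorname{Im}u)^2}{2(1-\theta)}\qquad(|u|\le\theta)$$

to $u=Kz(\zeta)$. The linear term has mean zero. By (7.2) and $|\operatorname{Im}\sin\kappa\zeta|\le\sinh\kappa S$,

$$E(\operatorname{Im}u)^2\le\lambda(1+\theta)^2S^2V/(1-\theta).$$

Hence $|p(1+z(\zeta))|\le\exp(n\lambda S^2\vartheta V/2)$ on the upper edge. The three lines theorem and $|\mu|^n\le e^{-nV/2}$ give

$$|p(\omega)|=|\mu|^n|p(1+z)|\le D_\eta(\varphi)^\gamma\,e^{-n(1-\lambda S\vartheta)V/2}. \tag{7.5}$$

Finally,

$$V=\sum_{j,k}q_jq_k(1-\cos(t_j-t_k))\ge q_*^2\sum_j(1-\cos(t_j-t_1)).$$

Therefore $\int e^{-cnV}dt=O(n^{-(d-1)/2})$ for each $c>0$. In (7.3), use (7.5) where $V\le V_0$ and (7.4) elsewhere. □

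**Proof of theorem 3.1:** Choose $\gamma_2\in(\gamma,1-\lambda)$ and put $\gamma_1=\gamma/\gamma_2$. Choose $\theta\in(0,\eta/3]$ with

$$1-\lambda':=(1-\lambda)\frac{1-\theta}{1+\theta}>\gamma_2 .$$

Let $\delta$ be given by lemma 2.1 for $(\gamma_1,\theta)$, and take the partition $I_1,\dots,I_B$ of lemma 8.3. Then

$$\sum_b\operatorname{tr}A_{I_b}^2\le\delta q_*^{-1}\int g_+\,d\nu. \tag{7.6}$$

Let $G_b\in\mathcal M_\theta(I_b)$, $q_b=|I_b|/n$ and $G=\sum q_bG_b$. Then $G_b\ge(1-\theta)F_{I_b}$ and $G\le(1+\theta)F$. Since $\operatorname{Var}_Qu=\inf_t\int(u-t)^2dQ$, relation (1.3) gives

$$\begin{aligned}\sum_bq_b\operatorname{Var}_{G_b}u&\ge(1-\theta)\sum_bq_b\operatorname{Var}_{F_{I_b}}u\ge\frac{1-\theta}n\sum_i\operatorname{Var}_{P_i}u\\&\ge(1-\theta)(1-\lambda)\operatorname{Var}_Fu\ge(1-\lambda')\operatorname{Var}_Gu .\end{aligned}$$

So the sequence in which $G_b$ is repeated $|I_b|$ times has squared maximal correlation at most $\lambda'$. Its set $\mathcal M_\theta$ is contained in the original $\mathcal M_\eta$, because $2\theta+\theta^2\le\eta$. By lemma 2.2,

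$$\Big|\Big(\bigotimes_bG_b^{I_b}\Big)\varphi\Big|\le C\big(D_\eta(\varphi)^{\gamma_2}+e^{-cn}\big)$$

uniformly in the $G_b$. Lemma 2.1, (7.6) and the subadditivity of $x\mapsto x^{\gamma_1}$ now give (3.1). □

**Proof of theorem 3.2:** For $\lambda=0$ take $\varphi_n=n^{-a}$. Let $\lambda>0$, and write $W(u)=n^{-1}\sum_i(P_iu-Fu)^2$. Choose $u$ with $Fu=0$, $Fu^2=1$ and $W(u)=\rho^2$.

We first truncate $u$. The set $\Gamma=\{|u|>\log n\}$ satisfies $\int_\Gamma g_-\,d\nu\le F(\Gamma)\to0$. By absolute continuity, $\int_\Gamma g_+\,d\nu\to0$. Consequently

$$W(u1_\Gamma)\le\frac1n\sum_iP_i(\Gamma)\,P_iu^2\le\int_\Gamma g_+\,d\nu\to0.$$

Since $W^{1/2}$ is a seminorm, $W(u1_{\Gamma^c})\to\lambda$. The $F$-variance of $u1_{\Gamma^c}$ lies between $W(u1_{\Gamma^c})$ and $1$. Standardizing $u1_{\Gamma^c}$ therefore gives a function $v$ with

$$Fv=0,\qquad Fv^2=1,\qquad |v|\le C\log n,\qquad W(v)\to\lambda.$$

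Put $\xi=(2a\log n)^{1/2}$ and

$$S=n^{-1/2}\sum_i\big(v(X_i),\,v^2(X_i)-1\big),\qquad \Psi=\exp\Big(\mathrm i\xi S_1-\frac{|S|^2}{2n^{1/4}}\Big),\qquad\varphi_n=\operatorname{Re}\Psi.$$

Then $\Psi=E_Ze^{\mathrm i\langle\tau,S\rangle}$, where $\tau=(\xi,0)+n^{-1/8}Z$ and $Z$ is standard normal in $\mathbb R^2$.

Let the $X_i$ be independent with arbitrary laws. The summands of $S$ are $O(n^{-1/2}\log^2n)$. A second order expansion of their log characteristic functions gives

$$Ee^{\mathrm i\langle\tau,S\rangle}=\exp\big(\mathrm i\langle\tau,ES\rangle-\tfrac12\xi^2\operatorname{Var}S_1+o(1)\big),$$

uniformly in the laws and in $|Z|\le\log n$. Averaging over $Z$, we obtain

$$E\Psi=n^{-a\operatorname{Var}S_1}\Big[\exp\Big(\mathrm i\xi ES_1-\frac{|ES|^2}{2n^{1/4}}\Big)+o(1)\Big]+O\big(e^{-(\log n)^2/2}\big). \tag{7.7}$$

Under $\mathbf P$ we have $ES=0$ and $\operatorname{Var}S_1=1-W(v)\to1-\lambda$. This proves the second assertion.

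Now consider $G^n$. If $|ES|\le n^{1/4}$, then $\operatorname{Var}S_1=1+O(n^{-1/4})$, and (7.7) is $O(n^{-a})$. Otherwise Hoeffding's inequality gives $|S|\ge n^{1/4}/2$ outside an event of probability at most $4\exp(-cn^{1/2}/\log^4n)$. Outside that event, $|\Psi|\le\exp(-n^{1/4}/8)$. □

**Proof of corollary 3.1:** Put $K=C(4C/t)^{(1-\gamma)/\gamma}$. Then $Cx^\gamma\le t/4+Kx$ for all $x\ge0$. Applying (3.1) to the symmetrization of an arbitrary $|\varphi|\le1$ gives

$$\bar{\mathbf P}\varphi-KD_\eta(\varphi)\le t/2 .$$

By the Hahn–Banach theorem in $L^1(F^n)$, the supremum of the left side over $|\varphi|\le1$ is the distance from $\bar{\mathbf P}$ to the convex set $\{\sum c_jG_j^n:\ G_j\in\mathcal M_\eta,\ \sum|c_j|\le K\}$. □

**Proof of theorem 4.1:** (i) The $\chi^2$ divergence is convex in its second argument. Hence each bin $I$ satisfies

$$\|A_I\|\le\operatorname{tr}A_I=\frac1N\sum_{i\in I}\chi^2(P_i\|F_I)\le LB^{-2r}\le LB^{-1/2}.$$

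It follows that $\sum_b\operatorname{tr}A_{I_b}^2\le L^2$, and lemma 2.1 applies once $LB^{-1/2}\le\delta$.

(ii) Let $\phi$ be the standard normal density, $v(y)=\operatorname{sign}(|y|-\Phi^{-1}(3/4))$ with $\operatorname{sign}0=1$, and $\kappa=B^{-r}/2$. Let $Q_x$ have density

$$\big(1+\kappa\sin(2\pi Bx)\,v(y)\big)\phi(y).$$

This density is even and lies between $\phi/2$ and $3\phi/2$. Moreover,

$$\chi^2(Q_x\|Q_y)\le2\kappa^2\min(2,\,2\pi B|x-y|)^2\le4|x-y|^{2r}.$$

Put $S_b=N^{-1/2}\sum_{i\in I_b}v(\epsilon_i)$ and $H=\{\sum_bS_b^2\le B(1-\kappa^2/4)\}$. Within a bin, the numbers $\sin(2\pi i/N)$ have sum $0$ and sum of squares $N/2$. Under $\mathbf P$ we therefore have $ES_b=0$, $ES_b^2=1-\kappa^2/2$ and $ES_b^4\le C$. Chebyshev's inequality gives $\mathbf P(H^c)\le C/(B\kappa^4)\to0$.

If bin $b$ is i.i.d. with law $G$, then $\sigma^2:=ES_b^2=1+(N-1)(Gv)^2\ge1$. The fourth central moment of $S_b$ is bounded, so $ES_b^4\le C\sigma^4$. For $t\ge0$ it follows that

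$$Ee^{-tS_b^2}\le Ee^{-tS_b^2/\sigma^2}\le e^{-t+Ct^2/2}.$$

Markov's inequality with $t=\kappa^2/(4C)$ bounds the probability of $H$ by $\exp(-B\kappa^4/(32C))$. □

**Proof of theorem 5.1:** We subtract a nearly unbiased estimator of the error, built by the generalized jackknife of Schucany, Gray & Owen (1971). Fix an integer $J\ge a'$. Let $U_M$ be the average of $H_n(M^{-1}\sum_{i\in I}\psi(X_i))$ over all subsets $I$ of size $M$.

Under $G^n$ with $G\in\mathcal M_\eta$, expand $H_n$ at $G\psi$ to order $2J-1$. The remainder has expectation $O(M^{-J})$. The central moments of a mean of $M$ i.i.d. vectors are polynomials in $1/M$ without constant term. Hence, uniformly in $G$,

$$G^nU_M=H_n(G\psi)+\sum_{k=1}^{J-1}b_{k,n}(G)M^{-k}+O(M^{-J}).$$

Let $c_1,\dots,c_J$ solve the Vandermonde system $\sum_jc_jj^{-k}=1\{k=0\}$, $0\le k<J$. The statistic $U=\sum_jc_jU_{j\lfloor n/J\rfloor}$ is symmetric and uniformly bounded, and

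$$G^nU=H_n(G\psi)+O(n^{-J}).$$

Under $\mathbf P$, the mean of $\psi$ over a uniform random subset of size $M$ has expectation $F\psi$ and covariance $O(1/M)$. A Taylor expansion therefore gives $\mathbf PU=H_n(F\psi)+O(1/n)$.

Now $D_\eta(\varphi_n-n^{-a}U)=O(n^{-a'})$. Theorem 3.1, applied to a constant multiple of $\varphi_n-n^{-a}U$, proves (5.1). □

**Proof of corollary 5.1:** The sets

$$\big\{q:\ \sup_nn^{a'}|G_q^n\varphi_n-n^{-a}H_n(G_q\psi)|\le k\big\},\qquad k=1,2,\dots,$$

are closed and cover the simplex. By Baire's theorem the union of their interiors is dense. Take $q$ in this union with all $q_j>0$. For small $\eta$ and large $n$, the mixtures in $\mathcal M_\eta$ have weights in a single one of these sets, so (A3) holds.

Condition (A1) holds with the minimum and maximum of the densities with respect to $\sum Q_j$. Finally, $\rho$ is continuous in positive proportions. Apply theorem 5.1. □

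**Proof of corollary 5.2:** On the $lN$ points used, replace $m$ by its Taylor polynomial of degree $l-1$ at $x_0$. This shifts each observation by $O(h^l)$. Bounded Fisher information makes each squared Hellinger distance $O(h^{2l})$. So the joint law changes by $O(N^{1/2}h^l)$ in total variation.

After the replacement, the $X_j-m(x_0)$ are independent and centred. Each is a combination of $l$ errors with Lagrange weights, which sum to one and are bounded by a constant $\Lambda=\Lambda(l)$. Write it as $w\epsilon+R$, where $|w|\ge1/l$ and $R$ is independent of $\epsilon$. If $\epsilon$ has density $f$, the combination has density

$$y\mapsto|w|^{-1}Ef\big((y-R)/w\big).$$

With $c_2=c_1/(2\Lambda)$ we have $Ee^{c_2|R|}\le C$. The density is therefore at most $g_+(y)=C'e^{-c_2|y|}$. Also $P(|R|\le K)\ge1/2$ for some constant $K$, so the density is at least

$$g_-(y)=(2\Lambda)^{-1}\min\{g_0(t):|t|\le l(|y|+K)\}>0 .$$

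Apply theorem 3.1, or theorem 5.1, with sample size $N$ and the bound (1.4). □

## 8 Some technical lemmas

**Lemma 8.1** *Let $K>0$, and let $m_1,m_2,\dots$ be real with $|m_k|\le K^k$. There is a complex random variable $V$ with $|V|=3K$ and $EV^k=m_k$ for all $k\ge1$.*

**Proof:** Take $V=3Ke^{\mathrm i\Theta}$, where $\Theta$ has density $(2\pi)^{-1}\big(1+2\sum_{k\ge1}m_k(3K)^{-k}\cos k\theta\big)$ on $[-\pi,\pi]$. This function is nonnegative because $2\sum_{k\ge1}3^{-k}=1$. □

The next bound is standard.

**Lemma 8.2** *Let all coordinates of the real random vectors $x,y$ be independent and centred, each with values in an interval of length $2R$. If $A$ is symmetric and $t^2R^4\|A\|^2\le1/2$, then*

$$E\exp(t\,x^\top Ay)\le\exp(t^2R^4\operatorname{tr}A^2).$$

**Proof:** Let $Z$ be an independent standard normal vector, and let $\lambda_j$ be the eigenvalues of $A$. Hoeffding's lemma, used twice, gives

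$$Ee^{tx^\top Ay}\le Ee^{t^2R^2|Ay|^2/2}=Ee^{tRZ^\top Ay}\le Ee^{t^2R^4|AZ|^2/2}=\prod_j(1-t^2R^4\lambda_j^2)^{-1/2}.$$

Now use $(1-u)^{-1/2}\le e^u$ for $0\le u\le1/2$. □

The last lemma uses the energy increment argument familiar from regularity lemmas for graphs (Frieze & Kannan, 1999).

**Lemma 8.3** *Assume (A1). Then $\operatorname{tr}A_I\le\int g_+\,d\nu$ for every $I$. For each $\delta>0$ there is $q_*\in(0,1)$, depending only on $\delta$ and the bounds in (A1), such that $\{1,\dots,n\}$ has a partition into blocks $I$ with $|I|\ge q_*n$ and $\|A_I\|\le\delta$.*

**Proof:** Let $f_I$ be the density of $F_I$. Restricting the integrals in (1.2) to a set $\Gamma$ gives a positive semidefinite matrix with trace

$$\frac1{|I|}\sum_{i\in I}\int_\Gamma\frac{(f_i-f_I)^2}{f_I}\,d\nu\le\int_\Gamma\frac{|I|^{-1}\sum_{i\in I}f_i^2}{f_I}\,d\nu\le\int_\Gamma g_+\,d\nu. \tag{8.1}$$

This proves the first assertion.

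Choose $M$ such that $\Gamma=\{g_+>Mg_-\}$ satisfies $\int_\Gamma g_+\,d\nu\le\delta/2$. The vectors $y_i=f_i1_{\Gamma^c}/\sqrt{Mg_-}$ lie in the unit ball of $L^2(\nu)$. Let $y_I$ be their mean over $I$, and put

$$\beta(I)=\sup_{\|e\|=1}\frac1{|I|}\sum_{i\in I}\langle y_i-y_I,e\rangle^2 .$$

From $f_I\ge g_-$ and (8.1) we obtain $\|A_I\|\le M\beta(I)+\delta/2$. With $\theta=\min(1/4,\delta/(42M))$, it suffices to achieve $\beta(I)\le21\theta$ in every block.

Call a block *bad* if $\beta(I)>\theta$. For a bad block, choose $e$ such that the numbers $u_i=\langle y_i-y_I,e\rangle$ have mean square above $\theta$. As $|u_i|\le2$, the mean of $|u_i|$ is at least $\theta/2$. Split $I$ into $I_+=\{u_i>0\}$ and $I_-=\{u_i\le0\}$. This lowers the within-block sum of squares of the $y_i$ by

$$\sum_\pm|I_\pm|\,\|y_{I_\pm}-y_I\|^2\ge\frac1{|I|}\Big(\sum_{i\in I}|u_i|\Big)^2\ge\frac{\theta^2|I|}4 .$$

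Start with one block, whose sum of squares is at most $n$. As long as the bad blocks contain more than $\theta n$ indices, split all of them. Each round lowers the sum by at least $\theta^3n/4$. The process therefore stops with at most $K=2^{4/\theta^3}$ blocks.

Put $q_*=\theta^2/K$. If $n\le1/q_*$, the partition into singletons proves the lemma. Otherwise dissolve the remaining bad blocks and all blocks of size less than $\theta n/K$. This frees at most $2\theta n$ indices, and the surviving blocks contain at least $n/2$ indices.

Each surviving block has $\theta|I|\ge1$. The freed indices can therefore be distributed so that $I$ receives at most $\lceil4\theta|I|\rceil\le5\theta|I|$ of them. Measuring deviations from the old mean $y_I$ shows that the enlarged block has $\beta\le\theta+4\cdot5\theta=21\theta$. Its size is at least $q_*n$. □
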